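# Newton-PIPG at the Edge of Feasibility: Folds, Corners, and a Stretched Newton Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-PIPG is a hybrid method for quadratic programs in optimal control that has been observed to slow down sharply near infeasibility. We determine the law of this slowdown and show how to remove it. Fix any constraint matrix and any product of polyhedra, balls, and second-order cones. We prove that almost every problem on the boundary of feasibility is either a *corner*, where the multipliers form a half-line, or a *fold*, where no multiplier exists. At distance $\delta$ from a fold, the multiplier has order $\delta^{-1/2}$. The residual of Newton-PIPG then has exact order $k^{-2/3}$ for a number of iterations of order $\delta^{-3/2}$, however its Newton steps are chosen. We also give a continuation method that lengthens one Newton step per stage by an explicit factor. Near folds and corners alike, it reaches accuracy $\varepsilon$ with $C$ PIPG iterations and $C+13\log_2\log_2(1/\varepsilon)$ Newton steps, where $C$ is independent of $\delta\ge0$. No constraint qualification or strict complementarity is assumed.

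## 1. Introduction

Optimal control problems are often solved close to the limit of what the system can do, for example when a lander diverts to a distant site. A real-time solver needs a predictable cost on such problems. We consider the following quadratic program (QP).

**Problem 1:**
$$
\underset{z\in\mathbb R^n}{\text{minimize}}\quad \tfrac12z^\top Pz+q^\top z\qquad\text{subject to}\quad Hz-g\in\mathbb K,\quad z\in\mathbb D .
$$

The cone $\mathbb K\subset\mathbb R^m$ is a product of copies of $\{0\}$ and $\mathbb R_+$. The set $\mathbb D$ is *admissible*, meaning a product of nonempty polyhedra, Euclidean balls, and second-order cones of any aperture. The matrix $P$ is block diagonal and is a positive multiple of the identity on each factor of $\mathbb D$. We fix $P,H,\mathbb D,\mathbb K$ and let $(q,g)$ vary. In a control problem, $g$ carries the initial state and the target.

The feasible right-hand sides form the convex set $\Omega=H\mathbb D-\mathbb K$. After redundant equality rows are deleted, $\Omega$ has nonempty interior. We call $\Omega\cap\partial\Omega$ the *edge*.

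Luo, Yu, Fazel, and Açıkmeşe [13] solve Problem 1 with Newton-PIPG, which adds safeguarded Newton steps to the proportional-integral projected gradient (PIPG) method. They prove local quadratic convergence under strict complementarity and an extended linear independence constraint qualification (LICQ). In their powered-descent experiment, the method is faster than an interior-point solver until the initial position approaches the edge. There its running time rises steeply. We ask how fast the cost grows, and whether it has to grow.

Our first contribution is a description of Problem 1 near the edge. For every choice of the fixed data, almost every edge problem is a fold or a corner, and each type has an analytic normal form (Theorems 3.4, 3.5, and 3.7).

The normal form gives the convergence law. At distance $\delta\ge0$ from a generic fold, the residual $r_k$ of Newton-PIPG satisfies
$$
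c\,k^{-2/3}-\delta\ \le\ r_k\ \le\ C\,k^{-2/3}\exp(-c\,\delta^{3/2}k)
$$
(Theorem 4.2). For a random right-hand side near a fold, the expected number of iterations to reach residual $\varepsilon$ therefore has order $\varepsilon^{-1/2}$.

The normal form also gives a remedy. With a stretched Newton step, the count drops to $C+13\log_2\log_2(1/\varepsilon)$, uniformly up to and including the edge (Theorem 5.2). Each step uses one block tridiagonal factorization of the kind used in [13].

### 1.1. Related Work

Jongen, Jonker, and Twilt [8] classified the singularities of generic one-parameter smooth programs. Their Types 4 and 5 are the prototypes of our folds and corners. Square-root sensitivity in the absence of multipliers is also classical under second-order conditions [2, Chapter 4].

Genericity in [8] allows all constraint functions to be perturbed, so a feasible set that is about to disappear shrinks to a point. We keep $H$ and $\mathbb D$ fixed. The feasible set at the edge can then have high dimension, and the normal form has three scales. Our genericity argument is in the spirit of [5], but it works inside the edge, which is a null set in the space of data.

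Kang and Yang [9] construct slow regions of splitting methods by comparing nearby problems, including problems whose fixed points escape to infinity. We use a similar comparison. Xiong and Freund [24] bound the cost of a restarted primal-dual method through level-set geometry. Our result identifies the generic exponent, holds from every starting point, and covers accelerations with the safeguards of [13], which derive from [21].

Fast convergence at degenerate solutions has recently been proved for Newton methods [4, 12], interior-point methods [15], and corank-one homotopies [10]. These results concern one fixed problem with a finite solution of its optimality system. At a fold that system has no solution, and we need constants that are uniform over all nearby problems.

General interior-point bounds are logarithmic in the accuracy and in the distance to ill-posedness [18]. Bounds that avoid these logarithms are known for linear programs [22], for a single ball constraint [25], and for algebraic algorithms whose cost is exponential in the dimension [17]. Our stretched step is related to overrelaxation at singular roots [11], to the change of variable in the trust-region secular equation [16], and to Puiseux predictors [10].

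### 1.2. Road Map

Section 2 recalls Newton-PIPG and reduces the optimality conditions to one equation. Section 3 describes the edge. Section 4 proves the convergence law, and Section 5 presents the stretched step. Section 6 gives an example and states the restrictions of the analysis.

### 1.3. Notation

We write $\Pi_S$, $N_S$, and $\operatorname{ri}S$ for the projection, normal cone, and relative interior of a convex set $S$. The subspace parallel to its affine hull is $\operatorname{par}S$, and $\mathcal T_S(s)=N_S(s)^\perp$. The polar of a cone is marked by $\circ$. The solution of Problem 1 is $z^\star(g)$. The letters $c,C$ denote positive constants that may change from line to line.

Fix $g_c\in\operatorname{int}\Omega$. Any point of $H(\operatorname{ri}\mathbb D)-\operatorname{ri}\mathbb K$ will do. For $g_0\in\partial\Omega$, put
$$
e=g_c-g_0,\qquad g_\rho=g_0+\rho e .
$$
Each $g\in\Omega$ near a given edge point equals $g_\delta$ for a unique $g_0\in\partial\Omega$ and $\delta\in[0,1)$, both continuous in $g$. The *margin* $\delta$ is comparable to the distance from $g$ to $\partial\Omega$.

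A statement holds for *generic edge data* if it holds for all $(q,g_0)\in\mathbb R^n\times(\Omega\cap\partial\Omega)$ outside a semialgebraic set of dimension at most $n+m-2$. Such a set has measure zero in $\mathbb R^n\times\partial\Omega$.

## 2. Background

### 2.1. Newton-PIPG

Fix $\alpha,\beta>0$ with $\alpha(\|P\|+\beta\|H\|^2)<1$. The PIPG operator $T$ [26] sends $x=(z,w)$ to
$$
z^+=\Pi_{\mathbb D}\big(z-\alpha(Pz+q+H^\top w)\big),\qquad w^+=\Pi_{\mathbb K^\circ}\big(w+\beta(H(2z^+-z)-g)\big).
$$
As in [7], this is a proximal step:
$$
M(x-Tx)\in\mathcal A(Tx),\qquad M=\begin{pmatrix}\alpha^{-1}I-P&-H^\top\\-H&\beta^{-1}I\end{pmatrix}\succ0,\tag{2.1}
$$
where $\mathcal A(z,w)=(Pz+q+H^\top w+N_{\mathbb D}(z))\times(g-Hz+N_{\mathbb K^\circ}(w))$ is monotone. Hence $T$ is nonexpansive in $\|\cdot\|_M$. Put $R=T-I$.

**Definition 2.1.** Fix $c_0\in[0,1)$ and $\sigma>0$. A sequence $x^k$, with residuals $r_k=\|Rx^k\|_M$, is a *Newton-PIPG sequence* if for each $k$ either $x^{k+1}=Tx^k$, or
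$$
r_{k+1}\le c_0r_k\quad\text{and}\quad\|x^{k+1}-x^k\|_M\le\sigma r_k .
$$

These are the acceptance tests of [13]. We place no restriction on how the candidate steps are produced. The residuals are nonincreasing, and steps of the second kind have total length at most $\sigma r_0/(1-c_0)$. Since $\|Tx-\bar x\|_M\le\|x-\bar x\|_M+\|R\bar x\|_M$, every point $\bar x$ satisfies
$$
\|x^k-\bar x\|_M\le\|x^0-\bar x\|_M+\frac{\sigma r_0}{1-c_0}+k\|R\bar x\|_M.\tag{2.2}
$$

### 2.2. The Reduced Equation

We eliminate $z$ with a normal map [19]. For $p\in\mathbb R^m$, let
$$
w(p)=\Pi_{\mathbb K^\circ}p,\qquad z(p)=\Pi_{\mathbb D}\big(-P^{-1}(q+H^\top w(p))\big),\qquad G(p)=Hz(p)-\Pi_{\mathbb K}p .
$$
Then $x(p)=(z(p),w(p))$ is a primal-dual solution for the right-hand side $G(p)$. Conversely, a primal-dual solution $(z,w)$ for $g$ gives the solution $p=w+Hz-g$ of $G(p)=g$.

Thus $G^{-1}(g)$ is a translate of the multiplier set and is convex. In particular, *a solution at which $G$ is a local diffeomorphism is the only solution*. Monotonicity of $\mathcal A$ gives
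$$
\langle w(p)-w(p'),\,G(p)-G(p')\rangle\le0.\tag{2.3}
$$

Let $J_{\mathbb D},J_{\mathbb K}$ be the Jacobians of $\Pi_{\mathbb D},\Pi_{\mathbb K}$ where they exist. Then
$$
-G'(p)=W(I-J_{\mathbb K})+J_{\mathbb K},\qquad W=HJ_{\mathbb D}P^{-1}H^\top.\tag{2.4}
$$
The matrix $J_{\mathbb K}$ is diagonal with entries $0$ and $1$. A Newton step therefore needs one Cholesky factorization of $(I-J_{\mathbb K})W(I-J_{\mathbb K})+J_{\mathbb K}$. In optimal control this matrix is block tridiagonal, and the cost is linear in the horizon [13, 23].

**Lemma 2.2.** *There is a constant $C$, independent of $(q,g)$, such that $\|Rx(p)\|\le C\|G(p)-g\|$ for all $p$. Moreover, for every $x=(z,w)$, the point $p_x=w+Hz-g$ satisfies*
$$
\|G(p_x)-g\|+\|x(p_x)-x\|\le C\|Rx\|.
$$

*Proof.* The point $x(p)$ is fixed by the PIPG operator with right-hand side $G(p)$, and that operator is Lipschitz in the right-hand side. This proves the first claim.

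For the second, let $(a,b)=M(x-Tx)$. By (2.1), $Tx=(z^+,w^+)$ is a primal-dual solution for the data $(q-a,g-b)$. It corresponds to $p=w^++Hz^+-g+b$, and $\|p-p_x\|\le C\|Rx\|$. The claim follows because $G$ and $x(\cdot)$ are globally Lipschitz in $(q,p)$. ∎

### 2.3. Semialgebraic Sets

We use the following standard facts [1].

- Sets defined by first-order formulas from semialgebraic data are semialgebraic, and they are finite unions of semialgebraic manifolds.
- A semialgebraic map does not increase dimension. If it has rank at most $j$ on a manifold, the image has dimension at most $j$.
- If all nonempty fibers of a semialgebraic map have dimension $j$, the dimension of its domain exceeds that of its image by $j$.
- A semialgebraic function on a set of dimension $d$ is continuous outside a semialgebraic subset of dimension less than $d$.

The last fact turns estimates along single rays into locally uniform estimates.

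**Lemma 2.3.** *Let $Y\subset\mathbb R^n\times\partial\Omega$ be semialgebraic. Let $\mathcal P(q,g_0,\eta)$ be a semialgebraic statement that holds, at each point of $Y$, for all sufficiently small $\eta>0$. Outside a semialgebraic set of dimension at most $n+m-2$, each point of $Y$ has a neighborhood in $\mathbb R^n\times\partial\Omega$ that lies in $Y$ and on which $\mathcal P$ holds with a common $\eta>0$.*

*Proof.* On $Y$, take the supremum of those $\eta'\le1$ for which $\mathcal P$ holds for all $\eta\in(0,\eta')$. Extend this function by zero to $\mathbb R^n\times\partial\Omega$. It is semialgebraic and positive exactly on $Y$. Its points of continuity in $Y$ have the stated property. ∎

## 3. Structure of the Edge

Replacing $z$ by $P^{1/2}z$ preserves admissibility and leaves $G$ unchanged. We therefore take $P=I$ in this section. With $S=\mathbb D\times\mathbb K$ and $A=[H,\,-I]$, we have
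$$
\Omega=AS,\qquad G(p)=A\,\Pi_S(X(p)),\qquad X(p)=\big(-q-H^\top(p-\Pi_{\mathbb K}p),\ p\big).
$$

### 3.1. Properties of Projections

In this subsection $S$ is any admissible set. A second-order cone of aperture $\phi\in(0,\pi/2)$ is the set $\{(x',x''):\|x'\|\le x''\tan\phi\}$. Its polar is $\{\lambda\le0\}$, where
$$
\lambda(x)=\|x'\|\sin\phi+x''\cos\phi .
$$
A point outside the cone with $x'\neq0$ has projection $\max\{\lambda(x),0\}\nabla\lambda(x)$. Balls and cones that are polyhedral are treated as polyhedra.

Let $s=\Pi_Sx$. We call $x$ *smooth* if $x-s\in\operatorname{ri}N_S(s)$. We call $x$ *simple* if this condition fails in exactly one factor $S_j$, and in that factor one of the following holds:

- $N_{S_j}(s_j)$ is polyhedral, and $x_j-s_j$ lies in the relative interior of one of its facets;
- $S_j$ is a second-order cone, and $x_j\in\partial S_j^\circ\setminus\{0\}$.

**Lemma 3.1.**

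*(a) The points that are not smooth have codimension at least one. The points that are neither smooth nor simple have codimension at least two.*

*(b) Near a smooth point, $\Pi_S$ is analytic. Its Jacobian at that point is symmetric positive semidefinite with range $\mathcal T_S(s)$.*

*(c) Near a simple point $x$ there are analytic maps $\Pi^\pm$ and an analytic function $\chi$ of the exceptional block such that $\Pi_S=\Pi^\pm$ on $\{\pm\chi\ge0\}$. Here $\chi(x)=0$, and $\hat n=\nabla\chi(x)$ is a unit vector. The Jacobian $J^-$ of $\Pi^-$ at $x$ is as in (b), and $J^+=J^-+\hat n\hat n^\top$. Every $a\in N_S(s)$ satisfies $\langle\hat n,a\rangle\le0$. If equality holds, then $x-s-ta\in N_S(s)$ for small $t>0$.*

*Proof.* It suffices to treat one factor.

For a polyhedron, space is partitioned into sums of a relatively open face and a relatively open face of its normal cone. Counting dimensions gives (a). For small $h$, the difference $\Pi_S(x+h)-s$ is the projection of $h$ onto the critical cone [6, Section 4.1]. This cone is $\mathcal T_S(s)$ at a smooth point. At a simple point it is $\mathcal T_S(s)+\mathbb R_+\hat n$, where $\hat n\in\operatorname{span}N_S(s)$ is the outer unit normal of the facet. We take $\chi(x+h)=\langle\hat n,h\rangle$.

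For a ball, the nonsmooth points form $\partial S$. For a cone they form $\partial S\cup\partial S^\circ$. All of them are simple except the apex. On $\partial S$, let $\chi$ be the signed distance to $\partial S$, positive inside, and let $\Pi^+$ be the identity. On $\partial S^\circ$, let $\chi=\lambda$, $\Pi^-=0$, and $\Pi^+=\lambda\nabla\lambda$. Differentiating the projection formulas gives the stated Jacobians.

In every case $\hat n$ exposes the face of $N_S(s)$ that contains $x-s$ in its relative interior. This gives the last two assertions. ∎

The next lemma describes the projection of a distant point. The matrix $\Gamma$ records the directions in which $S$ curves away from an exposed face.

**Lemma 3.2.** *Suppose $F=\operatorname{argmax}_S\langle a,\cdot\rangle$ is nonempty. Then $F$ is admissible, and there are symmetric positive semidefinite matrices $\Gamma(s)$, $s\in F$, with*
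$$
\mathcal T_S(s)\subset\operatorname{par}F+\operatorname{range}\Gamma(s)\tag{3.1}
$$
*and the following property. If $b_0$ is smooth for $F$, then $\Pi_S(a/t+b)$, defined for $t>0$, extends to an analytic map $Z(t,b)$ near $(0,b_0)$. Writing $s=\Pi_Fb$ and $\Gamma=\Gamma(s)$, we have*
$$
Z(0,b)=s,\qquad\partial_tZ(0,b)-\Gamma(b-s)\in\operatorname{par}F,\tag{3.2}
$$
$$
\langle a,\,s-Z(t,b)\rangle=\tfrac12t^2\langle b-s,\Gamma(b-s)\rangle+O(t^3).\tag{3.3}
$$
*If $\Gamma(b-s)=0$, then $Z(t,b)=s$ for all small $t$.*

*Proof.* Again we treat one factor. If $a=0$, then $F=S$, and we take $Z=\Pi_Sb$ and $\Gamma=0$. Assume $a\ne0$.

*Polyhedron.* We use exact regularization [14]. For bounded $b$, the points $s_t=\Pi_S(a/t+b)$ are bounded, because $\Pi_S(a/t+s)=s$ for $s\in F$. The point $s_t$ minimizes $\frac12\|\cdot-b\|^2-\langle a,\cdot\rangle/t$ on $S$. Comparing it with $\Pi_Fs_t$ and using Hoffman's bound gives
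$$
(c/t)\operatorname{dist}(s_t,F)\le C\operatorname{dist}(s_t,F).
$$
Hence $s_t=\Pi_Fb$ for small $t$, uniformly in $b$. Take $\Gamma=0$.

*Ball with center $o$ and radius $\varrho$.* Here $F=\{o+\varrho a/\|a\|\}$. Take
$$
Z=o+\varrho\,\frac{a+t(b-o)}{\|a+t(b-o)\|},\qquad\Gamma=\frac{\varrho}{\|a\|}\,\Pi_{a^\perp}.
$$
Expansion in $t$ gives (3.2) and (3.3). If $\Gamma(b-s)=0$, then $b-o$ is parallel to $a$, and $Z$ is constant.

*Second-order cone.* If $\lambda(a)<0$, then $F=\{0\}$, $Z=0$, and $\Gamma=0$. Otherwise $\lambda(a)=0$ and $F=\mathbb R_+\nabla\lambda(a)$. Put $\Gamma(s)=\|s\|\nabla^2\lambda(a)$. The range of $\nabla^2\lambda(a)$ is the orthogonal complement of $a$ and $\nabla\lambda(a)$, which gives (3.1).

Smoothness of $b$ means that $\ell=\langle\nabla\lambda(a),b\rangle\neq0$. If $\ell<0$, then $s=0$ and $Z=0$. If $\ell>0$, then $\|s\|=\ell$ and
$$
Z=\frac{\lambda(a+tb)}{t}\,\nabla\lambda(a+tb),
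$$
which is analytic and satisfies (3.2). Euler's identity gives
$$
\langle a,\nabla\lambda(a+tb)\rangle=\lambda(a+tb)-t\langle b,\nabla\lambda(a+tb)\rangle=-\tfrac12t^2\langle b,\nabla^2\lambda(a)b\rangle+O(t^3),
$$
and (3.3) follows. If $\Gamma(b-s)=0$, then $b'$ is parallel to $a'$. In that case $\nabla\lambda(a+tb)$ is constant and $\lambda(a+tb)=t\ell$, so $Z=s$. ∎

### 3.2. Regular Edge Data

We return to $S=\mathbb D\times\mathbb K$. Let $g_0$ be an edge point and $y$ a unit inward normal of $\Omega$ at $g_0$. Put
$$
a=-A^\top y,\qquad F=F_{\mathbb D}\times F_{\mathbb K}=\operatorname{argmax}_S\langle a,\cdot\rangle,\qquad L=A\operatorname{par}F,\qquad U=(L+\mathbb Ry)^\perp .
$$
Then $y\in\mathbb K^\circ$, $\gamma:=\langle y,e\rangle>0$, and $\mathbb R^m=L\oplus U\oplus\mathbb Ry$ orthogonally. Every $s\in S$ with $As=g_0$ lies in $F$.

For bounded $u$ and small $t>0$, we have $\Pi_{\mathbb K}(y/t+u)=\Pi_{F_{\mathbb K}}u$. Therefore
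$$
G(y/t+u)=A\,\Pi_S\big(a/t+b(u)\big),\qquad b(u)=\big(-q-H^\top(u-\Pi_{F_{\mathbb K}}u),\ u\big).\tag{3.4}
$$
The map $G_y(u)=A\,\Pi_F(b(u))$ is the map $G$ of the problem with $S$ replaced by $F$. If $h\perp L$, then $A^\top h\perp\operatorname{par}F$, and
$$
b(u+h)=b(u)-A^\top h,\qquad\Pi_F(b(u+h))=\Pi_F(b(u)).\tag{3.5}
$$
Such a shift also preserves smoothness for $F$.

**Definition 3.3.** Edge data $(q,g_0)$ are *regular* if the following hold.

- **(R1)** $\dim A\mathcal T_S(s)\ge m-1$ for every $s\in S$ with $As=g_0$.
- **(R2)** There is $u_L\in L$ such that $G_y(u_L)=g_0$, the point $b(u_L)$ is smooth for $F$, and $G_y'(u_L):L\to L$ is invertible.
- **(R3)** Whenever $G(p)=g_0$, the point $X(p)$ is smooth or simple for $S$.

Regular data are a *corner* if $G(p)=g_0$ has a solution, and a *fold* otherwise.

Since $a\in N_S(s)$, condition (R1) gives $A\mathcal T_S(s)=y^\perp$. In particular, $y$ is unique. The extended LICQ of [13] states that $A\mathcal T_S(s)=\mathbb R^m$, so (R1) says that it fails in exactly one direction.

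**Theorem 3.4.** *For every $H$, $\mathbb D$, and $\mathbb K$, generic edge data are regular.*

*Proof.* For (R1), note that $S$ is a finite union of semialgebraic manifolds whose tangent space at $s$ is $\mathcal T_S(s)$. The pieces of a polyhedron are its relatively open faces. The pieces of a ball or cone are its interior, its smooth boundary, and its apex if it has one. Within each product of pieces, split the set where $\dim A\mathcal T_S(s)\le m-2$ into manifolds. The map $A$ has rank at most $m-2$ on each of them. Hence the points $g_0$ violating (R1) form a set of dimension at most $m-2$.

For (R3), the map $(q,p)\mapsto X(p)$ is a semialgebraic bijection of $\mathbb R^{n+m}$. By Lemma 3.1(a), the pairs for which $X(p)$ is neither smooth nor simple have dimension at most $n+m-2$. So does their image under $(q,p)\mapsto(q,G(p))$.

For (R2), first fix $y$ and let $d=\dim L$. Consider the map
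$$
\mathbb R^n\times L\to\mathbb R^n\times AF,\qquad(q,u)\mapsto(q,G_y(u)).
$$
Its image contains $\mathbb R^n\times\operatorname{ri}AF$. Indeed, the problem on $F$ has a multiplier for every right-hand side in $\operatorname{ri}AF$, and by (3.5), $G_y$ depends only on the component in $L$.

The pairs $(q,u)$ for which $b(u)$ is not smooth have dimension less than $n+d$. For factors of $F_{\mathbb D}$ this follows by varying $q$. A factor $\mathbb R_+$ of $F_{\mathbb K}$ excludes $\{u_i=0\}$, which is a proper subspace of $L$ because $L$ contains the $i$th coordinate vector. The critical values of the map also have dimension less than $n+d$, as does $\mathbb R^n\times(AF\setminus\operatorname{ri}AF)$. Thus the data with normal $y$ that violate (R2) have dimension at most $n+d-1$.

Now let $Y_d$ be the set of unit inward normals with $\dim L=d$. The set $\{(y,g):y\in Y_d,\ g\in AF\}$ has dimension $\dim Y_d+d$. The map $(y,g)\mapsto g-y$ is injective on it, since $g$ is the projection of $g-y$ onto the closure of $\Omega$. Its image consists of points at distance one from $\Omega$, so it has empty interior. Hence $\dim Y_d+d\le m-1$.

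The data satisfying (R1) but not (R2) therefore have dimension at most
$$
\max_d\,(\dim Y_d+n+d-1)\le n+m-2 .\qquad∎
$$

### 3.3. Normal Form at a Fold

For $0<\tau\le1$, define
$$
B_\tau=\Pi_L+\Pi_U+\tau^{-1}yy^\top,\qquad\Lambda_\tau=\Pi_L+\tau^{-1}\Pi_U+\tau^{-2}yy^\top,\qquad\|h\|_\tau=\|B_\tau^{-1}h\|.
$$
With $\tau=\sqrt\rho$, these scalings of the unknowns and of the equations remove the singularity of $G(p)=g_\rho$.

**Theorem 3.5.** *At a fold there is $v_0\in\mathbb R^m$ with $\xi_0:=\langle y,v_0\rangle>0$ such that*
$$
\Psi(\tau,v)=\Lambda_\tau\big(G(B_\tau v)-g_{\tau^2}\big)
$$
*extends analytically to a neighborhood of $(0,v_0)$. Moreover, $\Psi(0,v_0)=0$ and $\partial_v\Psi(0,v_0)$ is invertible. The map $z(B_\tau v)$ also extends analytically, with value $z^\star(g_0)$ at $(0,v_0)$.*

*Proof.* Take $u_L$ from (R2), and put $s_0=\Pi_F(b(u_L))$ and $\Gamma=\Gamma(s_0)$. Then $As_0=g_0$ and $s_0$ solves the problem on $F$. Its first component is therefore $z^\star(g_0)$.

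The operator $Q=\Pi_UA\Gamma A^\top$ is positive definite on $U$. Indeed, suppose $h\in U$ and $\Gamma A^\top h=0$. By (3.1), $h$ is orthogonal to $A\mathcal T_S(s_0)=y^\perp$, so $h=0$. Put
$$
u_0=u_L+Q^{-1}\Pi_UA\Gamma\big(b(u_L)-s_0\big).
$$

By (3.4), (3.5), and Lemma 3.2, the map $G(y/t+u)-g_0$ extends analytically near $(0,u_0)$, for $u\in L\oplus U$. At $t=0$ it takes values in $L$. By (3.3), its component along $y$ is $O(t^2)$. Hence
$$
G(y/t+u)-g_0=\Phi_1(t,u)+t\,\Phi_2(t,u)+t^2\Phi_3(t,u)\,y
$$
with analytic maps $\Phi_1,\Phi_2,\Phi_3$ into $L$, $U$, and $\mathbb R$. We examine them at $t=0$.

First, $\Phi_1(0,u)=G_y(u)-g_0$. It depends only on the component of $u$ in $L$, vanishes at $u_0$, and has an invertible derivative on $L$ there.

Second, (3.2) and (3.5) give $\Phi_2(0,u_0+h)=-Qh$ for $h\in U$.

Third, (3.3) gives
$$
\kappa:=\Phi_3(0,u_0)=\tfrac12\langle b(u_0)-s_0,\ \Gamma(b(u_0)-s_0)\rangle .
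$$
If $\kappa=0$, the last assertion of Lemma 3.2 gives $G(y/t+u_0)=g_0$ for small $t>0$. This is impossible at a fold, so $\kappa>0$.

Write $v=\xi y+u$. Then $B_\tau v=y/t+u$ with $t=\tau/\xi$, and the components of $\Psi$ along $L$, $U$, and $y$ are
$$
\Phi_1(\tau/\xi,u)-\tau^2\Pi_Le,\qquad\xi^{-1}\Phi_2(\tau/\xi,u)-\tau\Pi_Ue,\qquad\xi^{-2}\Phi_3(\tau/\xi,u)-\gamma .
$$
Take $\xi_0=\sqrt{\kappa/\gamma}$ and $v_0=\xi_0y+u_0$. The three components are analytic near $(0,v_0)$ and vanish there. Their Jacobian in $(\Pi_Lu,\Pi_Uu,\xi)$ is block lower triangular. Its diagonal blocks are $G_y'(u_L)|_L$, $-Q/\xi_0$, and $-2\kappa/\xi_0^3$, all of which are invertible. Finally, $z(B_\tau v)$ is the first component of $Z(\tau/\xi,b(u))$. ∎

**Corollary 3.6.** *At a fold, the following hold for small $\rho>0$, with $\tau=\sqrt\rho$.*

*(a) The equation $G(p)=g_\rho$ has a unique solution $p(\rho)=\xi_0y/\tau+\varphi(\tau)$, where $\varphi$ is analytic at $0$.*

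*(b) If $\|G(p)-g_\rho\|\le c\rho$, then*
$$
\tau\|p-p(\rho)\|\le\|p-p(\rho)\|_\tau\le C\|G(p)-g_\rho\|/\rho .
$$

*(c) If $\|G(p)-g_0\|\le\rho$, then $\|p\|\ge c\rho^{-1/2}$.*

*Proof.* By the implicit function theorem, $\Psi(\tau,v)=f$ has an analytic solution $v(\tau,f)$ for small $(\tau,f)$. The map $G$ is a local diffeomorphism at $B_\tau v(\tau,f)$, so this point is the only solution of $G(p)=g_\rho+\Lambda_\tau^{-1}f$. Taking $f=0$ gives (a). Taking $f=\Lambda_\tau(G(p)-g_\rho)$ gives (b).

For (c), put $\rho'=2\rho/\gamma$ and $d=g_{\rho'}-G(p)$. Then $\langle y,d\rangle\ge\rho$ and $\|d\|\le C\rho$. Since $y\in\mathbb K^\circ$, part (a) gives $w(p(\rho'))=\xi_0y/\sqrt{\rho'}+O(1)$. By (2.3),
$$
C\rho\,\|p\|\ge\langle w(p),d\rangle\ge\langle w(p(\rho')),d\rangle\ge c\sqrt\rho .\qquad∎
$$

### 3.4. Normal Form at a Corner

**Theorem 3.7.** *At a corner, $G^{-1}(g_0)=p_0+\mathbb R_+y$ for some $p_0$. There is an analytic map $G_+$ near $p_0$ with $G_+(p_0)=g_0$ and $G_+'(p_0)$ invertible. For small $\rho>0$, we have $G=G_+$ on the ball of radius $c\rho$ around $p(\rho):=G_+^{-1}(g_\rho)$.*

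*Proof.* Let $z_0=z^\star(g_0)$ and $s_0=(z_0,Hz_0-g_0)$. A vector $w$ is a multiplier exactly when
$$
(-z_0-q,\,0)-A^\top w\in N_S(s_0).\tag{3.6}
$$
By (R1), two multipliers differ by a multiple of $y$. Adding a positive multiple of $y$ preserves (3.6), since $a\in N_S(s_0)$. The multipliers do not form a whole line, because then $-a\in N_S(s_0)$ and $\Omega$ would lie in a hyperplane. So they form a half-line $w_0+\mathbb R_+y$.

Put $p_0=w_0+Hz_0-g_0$. The left side of (3.6) at $w_0$ equals $X(p_0)-s_0$. Since $w_0$ is the endpoint of the half-line, $X(p_0)-s_0-ta\notin N_S(s_0)$ for all $t>0$. Thus $X(p_0)$ is not smooth. By (R3) it is simple, and Lemma 3.1(c) gives $\langle\hat n,a\rangle<0$.

Define analytic maps $X_\pm$ and $G_\pm$ by using the branches $\Pi^\pm$ in the formulas for $X$ and $G$. The function $\tilde\chi=\chi\circ X$ is analytic near $p_0$. Indeed, either the exceptional factor belongs to $\mathbb D$ and $X$ is locally affine, or it belongs to $\mathbb K$ and $\tilde\chi$ is a coordinate of $p$. We have $G=G_\pm$ on $\{\pm\tilde\chi\ge0\}$.

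Evaluate derivatives at $p_0$, and write $J^-=\operatorname{blkdiag}(J_{\mathbb D},J_{\mathbb K})$. The gradient $\ell=\nabla\tilde\chi$ equals $(X_\pm')^\top\hat n$ for both signs. Since $J^-a=0$, we have $J_{\mathbb K}y=0$ and $X_-'y=a$. Hence
$$
\langle\ell,y\rangle=\langle\hat n,a\rangle<0,\qquad y^\top G_+'=-a^\top(J^-+\hat n\hat n^\top)X_+'=|\langle\hat n,a\rangle|\,\ell^\top.\tag{3.7}
$$

Suppose $G_+'h=0$. Then $\langle\ell,h\rangle=0$ by (3.7). The maps $G_\pm$ agree on the hypersurface $\{\tilde\chi=0\}$, so $G_-'h=0$ too. Take the inner product of this equation with $(I-J_{\mathbb K})h$ and use (2.4). This gives $J_{\mathbb D}H^\top(I-J_{\mathbb K})h=0$, and then $J_{\mathbb K}h=0$. Thus $J^-A^\top h=0$, and $h$ is parallel to $y$ by (R1). Since $\langle\ell,y\rangle\neq0$, we get $h=0$. So $G_+'$ is invertible.

Finally, $G_+'p'(0)=e$ and (3.7) give $\langle\ell,p'(0)\rangle>0$. Therefore $\tilde\chi>0$ on a ball of radius $c\rho$ around $p(\rho)$. ∎

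## 4. Convergence of Newton-PIPG Near a Fold

For a general proximal point iteration, the residual is only $O(k^{-1/2})$. Strong convexity in $z$ makes the Lagrangian increase along PIPG steps, up to a summable error. This gives a bound of the form known for subdifferentials [3], and it requires no fixed point.

**Lemma 4.1.** *There is a constant $C$, independent of $(q,g)$, such that every Newton-PIPG sequence satisfies*
$$
k\,r_k\le C\big(r_0+\operatorname{diam}\{x^0,\dots,x^k\}\big).
$$

*Proof.* Let $B$ be the quantity in parentheses. We first show that
$$
\sum_{i\le j<l}r_j^2\le Cr_iB\tag{4.1}
$$
whenever $x^i,\dots,x^l$, with $l\le k$, are joined by PIPG steps. This is clear if $l\le i+1$.

Otherwise, put $d_j=x^{j+1}-x^j$ and $\zeta_j=\|z^{j+1}-z^j\|$. By (2.1), $(a_j,b_j):=-Md_{j-1}$ lies in $\mathcal A(x^j)$ for $i<j\le l$. Strong monotonicity of $\mathcal A$ in $z$ gives, for $i<j<l$,
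$$
r_{j-1}^2-r_j^2\ge2\langle d_{j-1}-d_j,d_j\rangle_M\ge2\lambda_{\min}(P)\,\zeta_j^2 .
$$
Hence $\sum_{i<j<l}\zeta_j^2\le Cr_i^2$.

Let $\mathcal L(z,w)=\frac12z^\top Pz+q^\top z+w^\top(Hz-g)$. For $j,j'\in(i,l]$, compare both $\mathcal L(x^j)$ and $\mathcal L(x^{j'})$ with $\mathcal L(z^{j'},w^j)$. The subgradient inequalities give
$$
\mathcal L(x^{j'})-\mathcal L(x^j)\ge\langle a_j,z^{j'}-z^j\rangle-\langle b_{j'},w^{j'}-w^j\rangle.\tag{4.2}
$$
For $j'=j+1$, the right side equals
$$
r_j^2+\langle a_j+a_{j+1},z^{j+1}-z^j\rangle\ \ge\ r_j^2-\tfrac12r_{j-1}^2-C\zeta_j^2 .
$$
For $(j,j')=(l,i+1)$, inequality (4.2) gives $\mathcal L(x^l)-\mathcal L(x^{i+1})\le Cr_iB$. Summing the increments over $i<j<l$ proves (4.1).

Now assume $r_k>0$, and let $c_1=\max\{c_0,\frac12\}$. Group the indices $j\le k$ according to the interval $(c_1^{\nu+1}r_0,\,c_1^\nu r_0]$, $\nu=0,1,\dots$, that contains $r_j$. Consecutive iterates in one group are joined by PIPG steps. By (4.1), a group starting at $i$ has at most $CB/r_i$ members. Summing this geometric series gives $k\le CB/r_k$. ∎

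**Theorem 4.2.** *Fix a bounded set of starting points. Every generic fold has a neighborhood in $\mathbb R^n\times\Omega$ and constants $c,C>0$ with the following property. For data $(q,g)$ in this neighborhood with margin $\delta\ge0$, every Newton-PIPG sequence satisfies*
$$
c\,k^{-2/3}-\delta\ \le\ r_k\ \le\ C\,k^{-2/3}\exp(-c\,\delta^{3/2}k)\qquad(k\ge1).
$$

*Proof.* By Corollary 3.6, each fold satisfies the following statement for all small $\eta$. For every $\rho\in(0,\eta]$:

1. $G(p)=g_\rho$ has a solution $p(\rho)$ with $\|p(\rho)\|\le\rho^{-1/2}/\eta$;
2. $\|G(p)-g_\rho\|\le\eta\rho$ implies $\|p-p(\rho)\|\le\rho^{-3/2}\|G(p)-g_\rho\|/\eta$;
3. $\|G(p)-g_0\|\le\rho$ implies $\|p\|\ge\eta\rho^{-1/2}$.

This statement is semialgebraic. By Lemma 2.3, it holds with one $\eta$ near a generic fold. We choose a bounded neighborhood on which $\delta\le\eta/2$.

Apply (2.2) with $\bar x=x(p(\rho))$ and $\rho=\delta+\frac\eta2k^{-2/3}$. Item 1 gives $\|\bar x\|\le Ck^{1/3}$, and Lemma 2.2 gives $\|R\bar x\|\le Ck^{-2/3}$. Hence
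$$
\max_{j\le k}\|x^j\|\le Ck^{1/3}.\tag{4.3}
$$
Lemma 4.1 now gives $r_k\le Ck^{-2/3}$.

By (4.3), $\|p_{x^k}\|\le Ck^{1/3}$. Item 3 then forces $\|G(p_{x^k})-g_0\|\ge ck^{-2/3}$. By Lemma 2.2, the same norm is at most $C(r_k+\delta)$. This proves the lower bound.

It remains to obtain the exponential factor when $\delta>0$. If $C_1$ is large and $k\ge C_1\delta^{-3/2}$, then $r_k$ is small enough for item 2 to apply to $p_{x^k}$ with $\rho=\delta$. With Lemma 2.2, this gives
$$
\|x^k-x(p(\delta))\|\le C\delta^{-3/2}r_k .
$$
Restart (2.2) at $x^k$, with the fixed point $\bar x=x(p(\delta))$. The rest of the sequence has diameter at most $C\delta^{-3/2}r_k$, so Lemma 4.1 gives $r_{k+j}\le C\delta^{-3/2}r_k/j$.

The residual therefore halves every $O(\delta^{-3/2})$ iterations, and $r_k\le C\delta\exp(-2c\delta^{3/2}k)$ for $k\ge C_1\delta^{-3/2}$. The upper bound follows in this range because $\delta\le Ck^{-2/3}\exp(c\delta^{3/2}k)$. For smaller $k$, the exponential factor is bounded below. ∎

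**Corollary 4.3.** *Let $(q,g_0)$ be a generic fold, and draw $g$ uniformly from the intersection of $\Omega$ with a small ball around $g_0$. As $\varepsilon\to0$, the expected number of Newton-PIPG iterations needed to reach $r_k\le\varepsilon$ has exact order $\varepsilon^{-1/2}$.*

*Proof.* Polar coordinates around $g_c$ show that $\delta$ has a bounded density, and that the event $\delta\le\varepsilon$ has probability of order $\varepsilon$. On this event the count has order $\varepsilon^{-3/2}$, by Theorem 4.2. For $\delta>\varepsilon$, the count is at most $C\delta^{-3/2}\log(2\delta/\varepsilon)$. The integral of this bound over $\delta>\varepsilon$ is $O(\varepsilon^{-1/2})$. ∎

**Remark 4.4.** The theorem keeps $\sigma$ fixed as $\delta\to0$. Removing that safeguard alone still leaves a polynomial cost for the implementation in [13], which adds a multiple of $\|Rx\|I$ to $I-T'(x)$. The matrix $I-T'(x)$ is monotone in the $M$ inner product, so these regularized steps have bounded length. Then $\|x^k\|\le Ck$, and item 3 above gives $r_k\ge ck^{-2}-\delta$.

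## 5. A Stretched Newton Step

We approach $g$ along the segment from $g_c$. Near a fold, the solution on this segment is approximately $\xi_0y/\sqrt\rho$. Replacing $\rho$ by $(1-\nu)\rho$ multiplies this vector by $(1-\nu)^{-1/2}$, whereas a Newton step multiplies it by $1+\nu/2$. We can therefore read $\nu$ from the relative length of the Newton step, and correct the step by the factor
$$
\omega(\nu)=\frac{2}{1-\nu+\sqrt{1-\nu}},\qquad\text{for which}\qquad1+\frac\nu2\,\omega(\nu)=\frac1{\sqrt{1-\nu}}.\tag{5.1}
$$
We have $\omega(0)=1$, $\omega(\nu)\le2(1-\nu)^{-1/2}$, and $0\le\omega'(\nu)\le(1-\nu)^{-3/2}$.

---

**Algorithm 1: Stretched Newton-PIPG**

**Require** $g\in\Omega$ and $g_c\in\operatorname{int}\Omega$. Put $\theta_k=2^{-(5/4)^k}$ and $g^k=g+\theta_k(g_c-g)$. A point $p$ *passes test $k$* if $\|G(p)-g^k\|\le\theta_k^{3/2}$.

**PIPG update $k$:** run PIPG from the origin with right-hand side $g^k$ until $w+Hz-g^k$ passes test $k$. Call this point $p^k$.

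Compute $p^0$ by PIPG update $0$. For $k=0,1,\dots$:

1. Compute $h=G'(p^k)^{-1}(g^{k+1}-G(p^k))$ and $\nu=2\|h\|/(1+\|p^k\|)$.
2. Set $p=p^k+\omega(\nu)h$.
3. Apply $p\leftarrow p+G'(p)^{-1}(g^{k+1}-G(p))$ three times.
4. If all four Jacobians exist and are invertible, $\nu<1$, and $p$ passes test $k+1$, set $p^{k+1}=p$. Otherwise use PIPG update $k+1$.

---

The algorithm needs no knowledge of $\delta$, of $y$, or of the type of the nearby edge point. We first analyze one stage.

**Lemma 5.1.** *Let $(q,g_0)$ be regular. The following holds for all small $\eta>0$. Let $g=g_\delta$ with $0\le\delta\le\eta$, let $0<\theta\le\eta$, and suppose*
$$
\|G(p)-g-\theta(g_c-g)\|\le\theta^{3/2}.
$$
*Then $\|z(p)-z^\star(g)\|\le\sqrt\theta/\eta$. Moreover, steps 1–3, applied with $p^k=p$, $\theta_k=\theta$, and $\theta_{k+1}=\theta^{5/4}$, produce a point that is accepted in step 4.*

*Proof.* The current and next right-hand sides are $g_\rho$ and $g_{\rho_+}$, where
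$$
\rho=\delta+(1-\delta)\theta\ge\theta,\qquad\rho_+=\delta+(1-\delta)\theta^{5/4}\ge\rho^{5/4}.
$$
The last inequality follows from convexity of $t^{5/4}$. For small $\eta$, the difference $\Delta=\rho-\rho_+$ lies in $[\theta/4,\theta]$. All constants below are independent of $\delta$, $\theta$, and $p$.

*Corner.* By Theorem 3.7, the point $G_+^{-1}(G(p))$ is within $O(\theta^{3/2})$ of $p(\rho)$, and $G=G_+$ near it. By uniqueness of solutions, this point is $p$. Thus $p$ is within $O(\theta)$ of both $p(\delta)$ and $p(\rho_+)$. This proves the bound on $z(p)$.

The vector $h$ is a Newton step for $G_+$, so $\|h\|=O(\theta)$ and $\|p+h-p(\rho_+)\|=O(\theta^2)$. Since $\omega(\nu)=1+O(\theta)$, the stretched step also lands within $O(\theta^2)$ of $p(\rho_+)$. This is inside the ball of radius $c\rho_+\ge c\theta^{5/4}$ on which $G=G_+$. The remaining Newton steps decrease the error. The final residual is $O(\theta^2)$, which is below the threshold $\theta^{15/8}$.

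*Fold.* Put $\tau=\sqrt\rho$, $\tau_+=\sqrt{\rho_+}$, and $\mu=\Delta/\rho$. Then
$$
1-\mu=(\tau_+/\tau)^2\ge\sqrt\tau,\qquad\theta^{3/2}/\rho\le4\mu\tau\le4\sqrt\theta .
$$
Let $v=B_\tau^{-1}p$ and $\bar v=B_\tau^{-1}p(\rho)$. The hypothesis and Corollary 3.6(b) give
$$
\|\Psi(\tau,v)\|+\|v-\bar v\|=O(\mu\tau).\tag{5.2}
$$
By the last assertion of Theorem 3.5,
$$
\|z(p)-z^\star(g)\|\le C(\mu\tau+\sqrt\rho-\sqrt\delta)\le C\sqrt\theta .
$$

We next compare $h$ with the tangent of the solution path. We have
$$
B_\tau^{-1}h=-\partial_v\Psi(\tau,v)^{-1}\big(\Delta\Lambda_\tau e+\Psi(\tau,v)\big),\qquad B_\tau^{-1}p'(\rho)=\partial_v\Psi(\tau,\bar v)^{-1}\Lambda_\tau e .
$$
Since $\|\Delta\Lambda_\tau e\|\le\mu\|e\|$, estimate (5.2) gives $\|h+\Delta p'(\rho)\|_\tau=O(\mu\tau)$. Differentiating the formula in Corollary 3.6(a), we obtain
$$
\|h-h_0\|_\tau=O(\mu\tau),\qquad h_0=\frac{\mu\xi_0}{2\tau}\,y.\tag{5.3}
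$$

It follows that $\|h\|=\frac{\mu\xi_0}{2\tau}(1+O(\tau))$. Also $1+\|p\|=\frac{\xi_0}{\tau}(1+O(\tau))$. Hence $\nu=\mu+O(\mu\tau)$. Because $1-\mu\ge\sqrt\tau$, we have $1-\nu\ge(1-\mu)/2>0$ for small $\eta$. Therefore
$$
\omega(\nu)\le C(1-\mu)^{-1/2},\qquad|\omega(\nu)-\omega(\mu)|\le C\mu\tau(1-\mu)^{-3/2}.\tag{5.4}
$$

By (5.1), $\omega(\mu)h_0=\xi_0(\tau_+^{-1}-\tau^{-1})y$. The unbounded parts of the path thus cancel, leaving
$$
\begin{aligned}
p+\omega(\nu)h-p(\rho_+)={}&\big(p-p(\rho)\big)+\omega(\nu)(h-h_0)\\
&+\big(\omega(\nu)-\omega(\mu)\big)h_0+\varphi(\tau)-\varphi(\tau_+).
\end{aligned}
$$
We have $\|\cdot\|_{\tau_+}\le\|\cdot\|_\tau$, $\|h_0\|_{\tau_+}\le C\sqrt{1-\mu}$, and $\tau-\tau_+\le\mu\tau$. With (5.2)–(5.4), this gives
$$
\|p+\omega(\nu)h-p(\rho_+)\|_{\tau_+}\le\frac{C\mu\tau}{1-\mu}\le C\theta\tau^{-3/2}\le C\theta^{1/4}.
$$

Newton's method is invariant under linear changes of the unknowns and of the equations. Step 3 is therefore Newton's method for $\Psi(\tau_+,\cdot)=0$. By Theorem 3.5, its radius of convergence and its quadratic constant can be chosen independently of $\tau_+$. Three steps reduce the scaled error from $O(\theta^{1/4})$ to $O(\theta^2)$. Since $\|\Lambda_{\tau_+}^{-1}\|\le1$, the final residual is $O(\theta^2)$, which is below $\theta^{15/8}$. ∎

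**Theorem 5.2.** *Algorithm 1 has the following properties.*

1. *For every $q$ and every $g\in\Omega$, it is well defined and $z(p^k)\to z^\star(g)$.*
2. *Generic edge data have a neighborhood in $\mathbb R^n\times\Omega$ and a constant $C$ with the following property. For all $(q,g)$ in this neighborhood and all $\varepsilon\in(0,\frac14]$, the algorithm reaches*
$$
\|G(p^k)-g\|+\|z(p^k)-z^\star(g)\|\le\varepsilon
$$
*using at most $C$ PIPG iterations and $C+13\log_2\log_2(1/\varepsilon)$ Newton steps in total.*

*Proof.* Each $g^k$ lies in $\operatorname{int}\Omega$, so the problem with right-hand side $g^k$ has a multiplier. By (2.2) and Lemmas 4.1 and 2.2, each PIPG update terminates.

The test gives $G(p^k)=(1-\theta_k)g+\theta_k\tilde g^k$ with $\tilde g^k\to g_c$. The optimal value $V$ is convex in the right-hand side and continuous at $g_c$. Hence the cost of $z(p^k)$, which equals $V(G(p^k))$, is at most $V(g)+O(\theta_k)$. The points $z(p^k)$ are therefore bounded, and their cluster points are feasible and optimal for $g$. This proves the first claim.

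The conclusion of Lemma 5.1 is a semialgebraic statement about $(q,g_0,\eta)$. By Theorem 3.4 and Lemma 2.3, it holds with one $\eta$ near generic edge data. Choose a bounded neighborhood on which $\delta\le\eta$, and choose $k_0$ with $\theta_{k_0}\le\eta$. No PIPG update occurs after $p^{k_0}$ is computed.

For $k\le k_0$, the data $(q,g^k)$ lie in a fixed compact subset of $\mathbb R^n\times\operatorname{int}\Omega$. On that open set, $V$ is finite, concave in $q$, and convex in $g$, so it is locally Lipschitz [20, Theorem 35.1]. The multipliers are negative subgradients of $V$ in $g$. They are thus uniformly bounded, and so are the fixed points of PIPG. By (2.2) and Lemmas 4.1 and 2.2, the early PIPG updates have uniformly bounded total length.

For $k\ge k_0$, the quantity in the second claim is at most $C\sqrt{\theta_k}$. It is below $\varepsilon$ once $k\ge C+\log_{5/4}\log_2(1/\varepsilon)$. Each stage uses at most four Newton steps, and $4/\log_2(5/4)<13$. ∎

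## 6. An Example and Restrictions

Folds occur in very small control problems. Steer a point in the plane from the origin to $g$ in two steps:
$$
\text{minimize}\quad\sum_{i=1}^2\big(\tfrac12\|u_i\|^2+q_i^\top u_i\big)\qquad\text{subject to}\quad u_1+u_2=g,\quad\|u_i\|\le1 .
$$
Here $\Omega$ is the disc of radius two. At $g_0=2d$ with $\|d\|=1$, the only feasible point is $u_1=u_2=d$. A multiplier must satisfy $-d-q_i-w\in\mathbb R_+d$ for both $i$. One exists exactly when $q_1-q_2$ is parallel to $d$, so generic edge data are folds.

For instance, take $q_1=-q_2=(0,1)$ and $g=(2-2\delta,0)$. The multiplier is
$$
w=-\Big(\frac{1-\delta}{\sqrt{2\delta-\delta^2}},\ 0\Big).
$$
If the trajectory continues freely after reaching $g$, the feasible set at the edge has positive dimension, and generic edge data are still folds. This is the situation that Theorem 3.5 covers beyond the classical turning point. In contrast, when $\mathbb D$ is polyhedral, multipliers always exist and all regular edge data are corners.

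The analysis has three restrictions. First, the uniform bounds exclude a set of codimension one within the edge, and their constants may deteriorate near it. The coefficient $13$ is absolute, but the additive constant depends on the fixed data, including the horizon, and on the neighborhood. Second, Algorithm 1 assumes feasibility, as does the method of [13]. Third, all statements concern exact arithmetic. We report no numerical experiments, and we have not determined which type of edge point occurs in the powered-descent example of [13].

## 7. Conclusion and Future Work

We showed that almost every edge problem is a corner or a fold. Near a fold, Newton-PIPG has a sublinear phase with residual of order $k^{-2/3}$ and length of order $\delta^{-3/2}$. Continuation with a stretched Newton step removes this dependence on the margin and keeps the sparse factorization.

Two extensions remain open. One is a certificate of infeasibility with the same uniform cost on the other side of the edge. The other is a classification of the exceptional edge points, where several constraint dependencies can occur together.
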